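# Behavior Alone Can Make Linear Q-learning Converge in Generic Underparameterized Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse policy evaluation was proposed partly because the way behavior is derived from value estimates affects whether Q-learning converges. With general linear features, well-chosen behavior is known to keep the weights bounded, but convergence has remained open. We show that behavior can almost always secure it. Take any finite communicating MDP and any $n\le|\mathcal S|(|\mathcal A|-1)/2$ features in general position. For Lebesgue-almost every reward function, one model-free behavior rule makes unmodified Q-learning, with standard polynomial step sizes, converge almost surely from every initialization. The behavior converges too, to the $\epsilon$-softmax policy of the limiting values. No realizability or completeness is assumed. The proof applies inverse policy evaluation to the *difference* of two estimates, and uses it to show that sets of weights which behavior cannot escape must contain a fixed point. The guarantee is asymptotic and gives no rate. It cannot be extended to all problems: we construct one with four features on which, from a given initialization and with small enough step sizes, no sequence of actions makes Q-learning converge.

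## 1 Behavior in Value-based Control

A value-based agent has a rule for updating its estimates and a rule for acting on them. In a table, the second rule matters little for convergence, provided that it tries everything. With function approximation, it determines both the fixed points of the update and their stability.

Chan, De Asis and Sutton (2020) argued that the second rule deserves to be designed in its own right. They noted that Q-learning's estimates may be the values of no policy, and that $\epsilon$-greedy behavior can prevent convergence. They kept the update and proposed *inverse policy evaluation* (IPE): follow the policy whose Bellman equation best fits the estimates. Their guarantees concern tabular value iteration, and their evidence under function approximation is experimental.

Their program raises a basic question. If the update is left as it is, can *any* way of behaving make Q-learning with function approximation converge? Behavior has no direct access to the weights. It can only change the frequencies with which transitions are seen, within limits set by the environment.

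This paper studies the question for linear features. Its contributions are: 1) a topological proof that, in generic underparameterized communicating problems, behavior can steer the expected update from any weights to arbitrarily near a fixed point, 2) a model-free behavior rule with $O(n^2)$ memory under which Q-learning converges almost surely on those problems, 3) an exceptional problem and initialization for which every behavior fails at small step sizes, and 4) an open set of problems around it on which ordinary $\epsilon$-softmax behavior fails with probability at least one half. The rule uses random search. It establishes what behavior can achieve, and we do not claim that it is efficient.

## 2 Reinforcement Learning with Linear Features

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, transition kernel $P$ and discount $\gamma\in(0,1)$. Rewards are bounded random variables with means $r\in\mathbb R^N$, where $N=|\mathcal S||\mathcal A|$. We assume throughout that the MDP is *communicating*: each state can be reached from each other state by some choice of actions. A policy $\mu$ that gives every action positive probability then has a unique, positive stationary distribution $d_\mu$ on state-action pairs, with state marginal $\nu_\mu$. Its action-value function is $Q^\mu$.

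The features $\phi(s,a)\in\mathbb R^n$ are the rows of a matrix $\Phi$ of rank $n$. They are in *general position* if the rows are distinct and any $n$ of them are linearly independent. This holds for almost every $\Phi$. We write
$$Q_\theta=\Phi\theta,\qquad V_\theta(s)=\max_aQ_\theta(s,a),\qquad \delta_\theta=r+\gamma PV_\theta-Q_\theta .$$
The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_d$ is the $L^2(d)$ norm, and $x^+=\max(x,0)$.

## 3 Linear Q-learning

Linear Q-learning performs the update
$$\theta_{t+1}=\theta_t+\alpha_t\big(R_{t+1}+\gamma V_{\theta_t}(S_{t+1})-Q_{\theta_t}(S_t,A_t)\big)\phi(S_t,A_t) \tag{1}$$
along a single trajectory. We use step sizes $\alpha_t=\alpha(t+t_*)^{-\omega}$ with $\alpha>0$, $t_*\ge1$ and $\omega\in(1/2,1]$. *Durations* are measured on the clock $\tau_t=\sum_{i<t}\alpha_i$. The expected update under a behavior policy $\mu$ is
$$f(\theta,\mu)=\sum_{s,a}d_\mu(s,a)\,\delta_\theta(s,a)\,\phi(s,a).$$

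Fix any $\epsilon\in(0,1-\gamma^2)$ and $\beta>0$. For $U\in\mathbb R^N$, define
$$\operatorname{soft}(U)(a|s)=\frac{\epsilon}{|\mathcal A|}+(1-\epsilon)\frac{e^{U(s,a)}}{\sum_{a'}e^{U(s,a')}},\qquad \kappa_\theta=\operatorname{soft}(\beta Q_\theta),\qquad g(\theta)=f(\theta,\kappa_\theta).$$
The policy $\kappa_\theta$ is the usual $\epsilon$-softmax policy. We call a zero of $g$ a *fixed point*. It solves the projected Bellman equation under its own behavior.

Under a fixed behavior policy, Q-learning can diverge (Baird, 1995). It converges if that policy's feature covariance suitably dominates those of all greedy policies (Melo et al., 2008). Lee and Lim (2026) give a sufficient condition in terms of a joint spectral radius. Other guarantees change the update, through a second time scale, target networks or regularization (Carvalho et al., 2020; Zhang et al., 2021).

For behavior that depends continuously on the values, the existence of fixed points goes back to de Farias and Van Roy (2000) and Perkins and Pendrith (2002). The closest earlier result is due to Meyn (2023). He proved that an $\epsilon$-softmax policy with adaptive temperature keeps the iterates of (1) ultimately bounded and admits a fixed point. Liu et al. (2025) obtained rates of convergence to a bounded set. Mehta and Meyn (2026) identify convergence as unresolved, and show that fixed points need not be unique even when $Q^*$ is representable.

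Boundedness and existence do not imply convergence. The fixed points may be unstable, and it is not evident that any behavior can bring the weights near them. We address reachability first.

## 4 Inverse Policy Evaluation for a Pair of Estimates

Proofs are collected in the appendix.

IPE may have no exact solution for a single estimate, but it always has one for a difference of two. Let $e=Q_\theta-Q_w$. If $a_\theta$ and $a_w$ are greedy at $s$ for the two estimates, then
$$e(s,a_w)\le V_\theta(s)-V_w(s)\le e(s,a_\theta).$$
Some mixture $\pi$ of these two actions therefore satisfies $\sum_a\pi(a|s)e(s,a)=V_\theta(s)-V_w(s)$. It follows that $e$ is exactly the action-value function of $\pi$ for the reward $\delta_w-\delta_\theta$.

This linearization of the maximum is a familiar tool of analysis (see Lee and Lim, 2026). We use it to choose behavior. If two Q-learners share data generated by $\pi$, the expected update of their difference is that of on-policy TD learning with zero reward, which is stable (Tsitsiklis and Van Roy, 1997). A convenient substitute for $\pi$ is to act nearly greedily on the envelope $\max(Q_\theta,Q_w)$.

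Call $\mu$ *$\zeta$-greedy for $U$* if $\mu=\epsilon/|\mathcal A|+(1-\epsilon)\mu'$ for a policy $\mu'$ with $\sum_a\mu'(a|s)U(s,a)\ge\max_aU(s,a)-\zeta$ in every state. The policy $\operatorname{soft}(bU)$ has this property with $\zeta=\log|\mathcal A|/b$.

**Proposition 1.** *There are constants $c,C>0$ such that, for all $\theta,w$ and $\zeta\ge0$:*

*(a) if $\mu$ is $\zeta$-greedy for $\max(Q_\theta,Q_w)$, then*
$$\langle\theta-w,\;f(\theta,\mu)-f(w,\mu)\rangle\le-c\|\theta-w\|^2+C\zeta\|\theta-w\|;$$

*(b) if $\mu$ is $\zeta$-greedy for $Q_\theta$, then $\langle\theta,f(\theta,\mu)\rangle\le-c\|\theta\|^2+C(1+\zeta)\|\theta\|$.*

Part (b) is a version of Meyn's drift inequality. Part (a) says that behavior can bring any two learners together. It does not say that they stop moving.

### 4.1 Why can behavior reach a fixed point?

Given $W\in\mathbb R^{2n\times n}$, let $\psi(s,a)=\exp(W\phi(s,a))\in\mathbb R^{2n}$, with the exponential taken entrywise. We use two kinds of *moves*.

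- A **tilt** $(u,T)$, with $u\in\mathbb R^{2n}$, follows $\operatorname{soft}(\beta Q_\theta+u^\top\psi)$ for duration $T$.
- A **pairing** $(w,b,T)$, with $b\ge1$, starts a second weight vector at $w$ and updates it by (1) on the same transitions. It follows $\operatorname{soft}(b\max(Q_\theta,Q_w))$ for duration $T$, and then discards the second vector.

The *mean flow* of a move is the differential equation obtained by replacing each update with its expectation $f$. For tilts, write
$$F(\theta,u)=f\big(\theta,\operatorname{soft}(\beta Q_\theta+u^\top\psi)\big),\qquad G(\theta)=\partial_uF(\theta,0).$$

**Proposition 2.** *Let $\Phi$ be in general position, with $n\le|\mathcal S|(|\mathcal A|-1)/2$. For almost every $r$:*

*(a) at each fixed point $\theta$, no state has two actions tied under $Q_\theta$, and the Jacobian of $g$ is invertible;*

*(b) for almost every $W$, the matrix $G(\theta)$ has rank $n$ at every $\theta\in\mathbb R^n$.*

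Part (b) makes use of approximation error. Because Bellman errors persist, reweighting them nudges the expected update in any direction. The nudges may be much weaker than the update itself, so this is only local control. Proposition 1 supplies the global part.

**Proposition 3.** *Suppose that $G(\theta)$ has rank $n$ everywhere. Then every nonempty closed set of weights that is invariant under the mean flows of all moves contains a fixed point.*

To see why, imagine that the weights are trapped in a ring around the fixed points. Pair every point of the ring with one base point in it. Both learners remain in the ring and nearly meet. Following the first forward and the second backward then shrinks the ring to a point within itself, which is impossible. The proof turns this picture into an application of the Lefschetz theorem.

## 5 Steering for Control

Proposition 3 suggests making random moves until the weights are near a fixed point, and then holding them there. Algorithm 1 does so without knowing where the fixed points are.

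Stabilizing an unstable orbit by small feedback once the system comes near it is the idea of Ott et al. (1990). Our feedback is a washout filter (Hassouneh et al., 2004), which vanishes at equilibrium. Trying controllers until one passes a test goes back to Mårtensson (1985).

> **Algorithm 1: Settle, Search, Hold**
>
> Draw $W$ once, with independent standard normal entries. Update $\theta$ by (1) at every time step. Repeat the following round.
>
> 1. **Settle.** Follow $\kappa_{\theta_t}$ for duration $1+\|\theta\|$, with the norm taken at the start of the round.
> 2. **Search.** While a fair coin lands heads, draw a move and execute it.
> 3. **Hold.** Draw $K\in\mathbb Q^{2n\times n}$ and an invertible $M\in\mathbb Q^{n\times n}$. Let $t_0$ be the current time, and set $z_{t_0}=\theta_{t_0}$ and $t_{j+1}=(t_j+1)^2$. At each step:
>    - act by $\operatorname{soft}\big(\beta Q_{\theta_t}+\psi^\top K(\theta_t-z_t)\big)$;
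>    - set $z_{t+1}=z_t+\alpha_tM(\theta_t-z_t)$.
>
>    End the round as soon as $\|(\theta_t,z_t)-(\theta_{t_j},z_{t_j})\|>2^{-j}$ at a time $t\in(t_j,t_{j+1}]$.
>
> Draws are independent and come from fixed distributions. These give positive probability to every move with rational parameters and to every admissible pair $(K,M)$.

The algorithm stores $O(n^2)$ numbers and estimates no model. It affects $\theta$ only through the actions it takes.

**Theorem 1 (Behavior almost always suffices).** *Fix a finite communicating transition kernel, $\gamma\in(0,1)$, $\epsilon\in(0,1-\gamma^2)$ and $\beta>0$. Let $\Phi$ be in general position, with $n\le|\mathcal S|(|\mathcal A|-1)/2$. For Lebesgue-almost every $r\in\mathbb R^N$, the following holds for every initial state, every $\theta_0$, and all step sizes as in Section 3. With probability one, under Algorithm 1,*

1. *$\theta_t$ converges to a possibly random limit $\theta_\infty$;*
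2. *the behavior policy converges to $\kappa_{\theta_\infty}$;*
3. *$g(\theta_\infty)=0$.*

The condition on $n$ describes the usual setting for function approximation. With two or more actions, it holds whenever there are at least twice as many states as features. Any communicating problem of that size is covered, with probability one, after an arbitrarily small Gaussian perturbation of its features and mean rewards.

The limit also has an approximate form of the consistency between values and behavior that motivated IPE.

**Corollary 1.** *In the setting of Theorem 1, let $Q=Q_{\theta_\infty}$ and $\mu=\kappa_{\theta_\infty}$. Then*
$$\|Q-Q^\mu\|_{d_\mu}\le\frac1{1-\gamma}\Big(\min_\theta\|Q_\theta-Q^\mu\|_{d_\mu}+2\gamma\epsilon\|Q\|_\infty+\frac{\gamma\log|\mathcal A|}{\beta}\Big).$$

The first term is the best approximation error available for the limiting behavior. The other two come from its departure from greediness.

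## 6 Limits of Behavior

**Question 1: Can some behavior succeed on every problem?** No, even if it knows the MDP and depends arbitrarily on the past.

**Question 2: Does ordinary $\epsilon$-softmax already succeed on almost every problem?** No. It can fail on an open set of features and rewards.

One construction gives both answers.

**Theorem 2 (Behavior does not always suffice).** *There is a deterministic communicating MDP with two actions and $\gamma<1$, together with $n=4\le|\mathcal S|/2$ linearly independent features, an initial state and initial weights, such that the following hold for every $\alpha>0$ and $\omega\in(1/2,1]$.*

*(a) If $t_*$ is large enough, the iterates of (1) fail to converge for every sequence of actions.*

*(b) For each $\epsilon\in(0,1-\gamma^2)$ and $\beta>0$, the pair $(\Phi,r)$ has an open neighborhood with the following property. For each problem in it and all large enough $t_*$, Q-learning with behavior $\kappa_{\theta_t}$ fails to converge with probability at least $1/2$.*

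In the example, two weights rotate, a third rectifies one of them, and the fourth records how often a certain action is taken. Taking that action at any constant frequency makes the rotation grow. Varying the frequency with the phase of the rotation can prevent the growth, but then the fourth weight does not settle.

## 7 Discussion and Conclusion

Linear Q-learning can be made to converge far outside the settings in which its expected update is contractive. We proved 1) that behavior alone suffices for generic underparameterized communicating problems, 2) that one model-free rule covers all of them and ends at ordinary $\epsilon$-softmax behavior, and 3) that some problems must be excluded.

Theorem 1 has clear limits. The search may take extremely long. The limit need not be the best fixed point, and its policy need not be near-optimal. Sparse features such as tile codings are usually not in general position, and feature counts above $|\mathcal S|(|\mathcal A|-1)/2$ are not covered. It would be useful to know which of these restrictions can be removed, and whether a learned controller can replace the random search.

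## Broader Impact

This work is theoretical. Algorithm 1 deliberately takes actions that its estimates consider poor, possibly for a long time, so it is unsuitable where such actions can cause harm. Converged weights are also not evidence of a good policy.

## A Proofs

The positive constants $c,C$ may change from line to line. Put $\bar\gamma=\gamma/\sqrt{1-\epsilon}<1$. Every policy used by Algorithm 1 gives each action probability at least $\epsilon/|\mathcal A|$. On this compact set of policies, $d_\mu$ is smooth and bounded away from zero. All mean flows therefore have locally Lipschitz vector fields of at most linear growth. They exist for all time and depend continuously on initial points and parameters.

### A.1 Proof of Proposition 1

Let $e=Q_\theta-Q_w$, $\Delta=V_\theta-V_w$ and $U=\max(Q_\theta,Q_w)$. The larger of $V_\theta(s)$ and $V_w(s)$ equals $\max_aU(s,a)$. The smaller is at least $U(s,a)-|e(s,a)|$ for every $a$. Subtracting and averaging under $\mu'$ gives
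$$|\Delta(s)|\le\zeta+\sum_a\mu'(a|s)|e(s,a)|\le\zeta+\Big(\frac1{1-\epsilon}\sum_a\mu(a|s)e(s,a)^2\Big)^{1/2}. \tag{2}$$
Hence $\|\Delta\|_{\nu_\mu}\le\zeta+\|e\|_{d_\mu}/\sqrt{1-\epsilon}$. If $(S,A)\sim d_\mu$, the next state $S'$ has law $\nu_\mu$. By Cauchy–Schwarz,
$$\langle\theta-w,f(\theta,\mu)-f(w,\mu)\rangle=\mathbb E\big[e(S,A)(\gamma\Delta(S')-e(S,A))\big]\le-(1-\bar\gamma)\|e\|_{d_\mu}^2+\zeta\|e\|_{d_\mu}.$$
Since $\Phi$ has rank $n$, the quantities $\|e\|_{d_\mu}$ and $\|\theta-w\|$ are comparable, uniformly in $\mu$. This proves (a).

A policy that is $\zeta$-greedy for $Q_\theta$ is also $\zeta$-greedy for $\max(Q_\theta,0)$, because $x\mapsto x^+$ is monotone and 1-Lipschitz. Apply (a) with $w=0$, and note that $f(0,\mu)$ is bounded. This proves (b). ∎

### A.2 Proof of Proposition 2

We use two standard facts (Guillemin and Pollack, 1974). First, the smooth image in $\mathbb R^k$ of a manifold of dimension less than $k$ is null. Second, if zero is a regular value of a smooth map $\Gamma(\theta,r)$, then it is a regular value of $\Gamma(\cdot,r)$ for almost every $r$.

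For a deterministic policy $\pi$, define $\delta^\pi_\theta$ and $g^\pi$ by replacing $V_\theta(s)$ with $Q_\theta(s,\pi(s))$. These functions are smooth, and they equal $\delta_\theta$ and $g$ wherever $\pi$ is greedy. There are finitely many $\pi$.

**(a)** The derivative of $g^\pi$ with respect to $r$ is $\Phi^\top\operatorname{diag}(d_{\kappa_\theta})$, which is onto. For almost every $r$, zero is thus a regular value of each $g^\pi$, and of its restriction to each hyperplane $\{Q_\theta(s,a)=Q_\theta(s,a')\}$ with $a\ne a'$. These hyperplanes have dimension $n-1$, so they contain no zeros. Near a zero of $g$ the greedy policy is therefore constant, and the Jacobian is invertible.

**(b)** For a unit vector $\ell\in\mathbb R^n$, put $q_{\theta,\ell}(s,a)=Q_\ell(s,a)\delta_\theta(s,a)$. Then $\ell^\top f(\theta,\mu)=\langle d_\mu,q_{\theta,\ell}\rangle$. Let
$$\mathcal L=\{(s,a)\mapsto\lambda+h(s)-Ph(s,a):\ \lambda\in\mathbb R,\ h\in\mathbb R^{\mathcal S}\}.$$
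Constant functions $h$ contribute nothing, so $\dim\mathcal L\le|\mathcal S|$.

*Step 1: for almost every $r$, no $q_{\theta,\ell}$ lies in $\mathcal L$.* Suppose that $q_{\theta,\ell}=q\in\mathcal L$, and let $\pi$ be greedy for $\theta$. Let $Z$ be the set of pairs where $Q_\ell$ vanishes, and let $k=|Z|$. By general position, $k\le n-1$, and for this $Z$ the vector $\ell$ ranges over an open subset of a sphere of dimension $n-k-1$. Outside $Z$,
$$r(s,a)=\frac{q(s,a)}{Q_\ell(s,a)}+Q_\theta(s,a)-\gamma\sum_{s'}P(s'|s,a)Q_\theta(s',\pi(s')).$$
So $r$ is a smooth function of $\ell$, $\theta$, $q$ and its own $k$ entries on $Z$. These parameters have total dimension at most
$$(n-k-1)+n+|\mathcal S|+k=2n-1+|\mathcal S|<N.$$
A finite union over $Z$ and $\pi$ proves the claim. Fix such an $r$.

*Step 2: if $q\notin\mathcal L$, the gradient of $U\mapsto\langle d_{\operatorname{soft}(U)},q\rangle$ never vanishes.* Let $\mu=\operatorname{soft}(U)$, with softmax part $\mu'$, and let $\lambda=\langle d_\mu,q\rangle$. The Poisson equation provides $h$ such that $\tilde q=q-\lambda+Ph$ satisfies $h(s)=\sum_a\mu(a|s)\tilde q(s,a)$. For any other positive policy $\tilde\mu$, stationarity gives
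$$\langle d_{\tilde\mu},q\rangle-\lambda=\sum_s\nu_{\tilde\mu}(s)\sum_a(\tilde\mu-\mu)(a|s)\,\tilde q(s,a).$$
Differentiating yields the policy gradient formula (Sutton et al., 2000). The derivative in $U(s,a)$ is
$$(1-\epsilon)\,\nu_\mu(s)\,\mu'(a|s)\Big(\tilde q(s,a)-\sum_{a'}\mu'(a'|s)\tilde q(s,a')\Big).$$
If all these derivatives vanish, then $\tilde q(s,a)=h(s)$ everywhere, and so $q\in\mathcal L$.

*Step 3: $2n$ random tilts suffice.* This is a finite-witness argument in the style of Amir et al. (2023). Let $p_{\theta,\ell}\in\mathbb R^N$ be the gradient in Step 2 at $U=\beta Q_\theta$ and $q=q_{\theta,\ell}$. It is nonzero. If $W_i$ is the $i$th row of $W$, the $i$th entry of $\ell^\top G(\theta)$ is $E(\theta,\ell,W_i)$, where
$$E(\theta,\ell,x)=\sum_{s,a}p_{\theta,\ell}(s,a)\,e^{x^\top\phi(s,a)}.$$
Treat each $\pi$ separately, replacing $\delta_\theta$ by $\delta^\pi_\theta$ and restricting to the open set where the resulting $p_{\theta,\ell}$ is nonzero. Then $E$ is smooth. As a function of $x$ it is analytic and not identically zero, since the feature vectors are distinct.

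At any zero $x$, some partial derivative $\partial_x^{\mathbf j}E$, possibly of order zero, therefore vanishes and has nonzero gradient in $x$. Consequently, the triples $(\theta,\ell,W)$ with $\ell^\top G(\theta)=0$ lie in a countable union of sets
$$\{\partial_x^{\mathbf j_i}E(\theta,\ell,W_i)=0\ \text{ and }\ \nabla_x\partial_x^{\mathbf j_i}E(\theta,\ell,W_i)\ne0\ \text{ for } i=1,\dots,2n\}.$$
Each equation has a nonzero gradient in its own row of $W$ and involves no other row. Each set is thus a manifold of codimension $2n$. The pair $(\theta,\ell)$ has only $2n-1$ dimensions, so the projection of each set to the space of $W$ is null. ∎

### A.3 Proof of Proposition 3

We use the following case of the Lefschetz theorem (Hatcher, 2002, Theorem 2C.3): a continuous self-map of a nonempty compact polyhedron has a fixed point if it is homotopic to a constant.

Let $\mathcal C$ be the invariant set, and fix $x_0\in\mathcal C$. Let $\varphi_\tau$ be the flow of $g$, which is the mean flow of the zero tilt. By Proposition 1(b), there is a closed ball $B\ni x_0$ such that $\varphi_\tau(B)\subset\operatorname{int}B$ for all $\tau>0$, and such that the flow eventually carries every bounded set into $B$.

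Along the mean flow of a pairing, Proposition 1(a) gives
$$\|\theta(\tau)-w(\tau)\|\le e^{-c\tau}\|\theta(0)-w(0)\|+C/b. \tag{3}$$
The pairing's policy is $(\log|\mathcal A|+\|Q_\theta-Q_w\|_\infty)$-greedy for each of $Q_\theta$ and $Q_w$. By (3) and Proposition 1(b), one closed ball $B'\supset B$ contains both components of every pairing started in $B\times B$, for all $b\ge1$ and all times. Put $Y=\mathcal C\cap B$ and $Y'=\mathcal C\cap B'$. A subscript $\eta$ will denote a closed $\eta$-neighborhood.

*Step 1: the flow carries nearby points into $\mathcal C$.* Let $\varphi^u$ be the mean flow of the tilt $u$. The right inverse $G^\dagger=G^\top(GG^\top)^{-1}$ is continuous, hence bounded on $B'$. Take $x\in Y'$, $\|v\|\le h$ and $u=G(x)^\dagger v$. Both $F$ and $\partial_uF$ are locally Lipschitz. For $\tau\le h$, we thus have $\varphi^u_\tau(x)-\varphi_\tau(x)=O(h^2)$ and
$$F(\varphi_\tau^u(x),u)-F(\varphi_\tau(x),0)=v+O(h^2),$$
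uniformly in $x$ and $v$. Integrating,
$$\varphi_h^u(x)=\varphi_h(x)+h\big(v+\mathcal E(v)\big),$$
where $\mathcal E$ is continuous and $\|\mathcal E\|\le h/2$ once $h$ is small.

For each $\|v_0\|\le h/2$, Brouwer's theorem gives a solution of $v=v_0-\mathcal E(v)$ with $\|v\|\le h$. By invariance, $\mathcal C$ therefore contains the ball of radius $h^2/2$ about $\varphi_h(x)$, for every $x\in Y'$. Fix such an $h$. By uniform continuity, and because $\varphi_h(B)\subset\operatorname{int}B$, there is $\eta>0$ with
$$\varphi_h(Y'_\eta)\subset\mathcal C,\qquad\varphi_h(Y_\eta)\subset Y. \tag{4}$$

*Step 2: $Y$ is contractible.* For $x\in Y$, let $(\theta^x(\tau),w^x(\tau))$ be the pairing started at $(x,x_0)$. By (3), we can choose $b$ and $T$ so that $\|\theta^x(T)-w^x(T)\|\le\eta$ for every $x\in Y$.

The path $\theta^x$ lies in $Y'$ by invariance. So does $w^x$: the policy is symmetric in the two learners, so $w^x$ is the path of a pairing started at $x_0\in\mathcal C$ with second vector $x$.

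Now travel from $x$ along $\theta^x$, cross the segment from $\theta^x(T)$ to $w^x(T)$, and return backward along $w^x$ to $x_0$. This path lies in $Y'_\eta$ and depends continuously on $x$. Hence the inclusion $Y\to Y'_\eta$ is homotopic to a constant.

By (4), $\varphi_{T'}$ maps $Y'_\eta$ into $Y$ for large $T'$. Composing it with this homotopy shows that $\varphi_{T'}|_Y$ is homotopic to a constant within $Y$. It is also homotopic to the identity within $Y$, through the flow. So $Y$ is contractible.

*Step 3: a zero of $g$.* Choose a finite union $X$ of cubes from a fine grid, with $Y\subset X\subset Y_\eta$. By (4), $\varphi_h$ maps the polyhedron $X$ into its contractible subset $Y$. The Lefschetz theorem gives $x_h\in Y$ with $\varphi_h(x_h)=x_h$. Equivalently,
$$\frac1h\int_0^hg(\varphi_\tau(x_h))\,d\tau=0.$$
Let $h\to0$. Any limit point of $x_h$ lies in the compact set $Y$ and is a zero of $g$. ∎

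### A.4 Proof of Theorem 1

Fix $r$ and $W$ as in Proposition 2. A *mode* is the settling behavior, a fixed move, or a hold with fixed $(K,M)$ and its test ignored. In a mode, the variables $\xi=\theta$, $(\theta,w)$ or $(\theta,z)$ obey
$$\xi_{i+1}=\xi_i+\alpha_iH(\xi_i,S_i,A_i,R_{i+1},S_{i+1}),$$
where $H$ and the behavior are locally Lipschitz in $\xi$. Let $\bar H(\xi)$ be the stationary mean of $H$. Define
$$D_{t,t'}=\xi_{t'}-\xi_t-\sum_{i=t}^{t'-1}\alpha_i\bar H(\xi_i),\qquad\sigma_t^2=\sum_{i\ge t}\alpha_i^2=O\big((t+t_*)^{1-2\omega}\big).$$
We write $\mathbb E_t$ for expectation given the history before $A_t$ is drawn. The first lemma is the standard Poisson-equation estimate (Benveniste et al., 1990).

**Lemma 1 (Noise).** *Fix a mode and a compact set $\mathcal K\ni\xi_t$. Let $D_t^*$ be the supremum of $\|D_{t,t'}\|$ up to and including the first exit from $\mathcal K$. Then $\mathbb E_t(D_t^*)^2\le C\sigma_t^2$, with $C$ independent of $t$, $t_*$ and the starting point.*

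*Proof.* Let $P_\xi$ be the state transition matrix, and let $\hat H(\xi,s)$ be the mean of $H$ given the state. By irreducibility, the equation $v-P_\xi v=\hat H-\bar H$ has the locally Lipschitz solution $v=(I-P_\xi+\mathbf 1\nu_\xi^\top)^{-1}(\hat H-\bar H)$. At step $i$,
$$H-\bar H(\xi_i)=m_{i+1}+v(\xi_i,S_i)-v(\xi_i,S_{i+1}),$$
where $m_{i+1}$ is a martingale difference that is bounded before the exit. Doob's inequality bounds the mean square of the maximal martingale sum by $C\sigma_t^2$. Summation by parts bounds the remaining sum by $C(\alpha_t+\sigma_t^2)$, since $\alpha_i$ decreases and $\|\xi_{i+1}-\xi_i\|\le C\alpha_i$. ∎

We use two consequences.

- **Tracking.** By Grönwall's inequality, over a fixed duration the iterates stay within any given distance of the mean flow, with probability tending to one as $t\to\infty$. This is uniform over compact sets of starting points.
- **Limits.** If a mode runs forever and $\xi_t$ converges, its limit is almost surely a zero of $\bar H$. Indeed, applying Lemma 1 to balls of integer radius shows that the partial sums of $\sum_i\alpha_i\bar H(\xi_i)$ are bounded, whereas $\sum_i\alpha_i=\infty$.

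**Lemma 2 (Settling).** *Under the behavior $\kappa_{\theta_t}$, for all $t$ beyond a deterministic time and all $t'\ge t$,*
$$\mathbb E_t\|\theta_{t'}\|^2\le C\big(1+e^{-c(\tau_{t'}-\tau_t)}\|\theta_t\|^2\big).$$

*Proof.* Consider a block of $k$ steps starting at $t$, where $k$ will be fixed below. Put $\theta=\theta_t$, $q_i=Q_\theta(S_i,A_i)$ and $v_i=V_\theta(S_i)$. Within the block, $\|\theta_i-\theta\|\le C_k\alpha_t(1+\|\theta\|)$ and $\alpha_i/\alpha_t\to1$. Hence
$$\|\theta_{t+k}\|^2-\|\theta\|^2=2\alpha_t\sum_{i=t}^{t+k-1}q_i(R_{i+1}+\gamma v_{i+1}-q_i)+o(\alpha_t)(1+\|\theta\|^2),$$
uniformly in $\theta$.

The behavior in the block is $\zeta$-greedy for $Q_\theta$, with $\zeta=\log|\mathcal A|/\beta+o(1)(1+\|\theta\|)$. Inequality (2) with $w=0$ gives $(1-\epsilon)v_i^2\le\mathbb E_iq_i^2+C\zeta\|\theta\|$. We also have $\gamma q_iv_{i+1}\le\frac{\bar\gamma}2\big(q_i^2+(1-\epsilon)v_{i+1}^2\big)$. The expectation of the sum above is therefore at most
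$$-(1-\bar\gamma)\sum_i\mathbb E_tq_i^2+C\|\theta\|^2+C_k(1+\zeta)\|\theta\|.$$
The middle term bounds $v_{t+k}^2$, and its constant does not depend on $k$.

In any $|\mathcal S|$ consecutive steps, each state-action pair is visited with conditional probability at least some $p_0>0$. Thus $\sum_i\mathbb E_tq_i^2\ge\lfloor k/|\mathcal S|\rfloor p_0\|\Phi\theta\|^2$. Fix $k$ so that the first two terms total at most $-\|\theta\|^2$. For large $t$ we obtain
$$\mathbb E_t\|\theta_{t+k}\|^2\le(1-\alpha_t)\|\theta_t\|^2+C\alpha_t.$$
Iterate, using $\alpha_t\ge(\tau_{t+k}-\tau_t)/k$. A final incomplete block changes only the constant. ∎

**Lemma 3 (Holding).** *For each fixed point $\theta^\circ$, there are an admissible pair $(K,M)$ and a radius $\rho>0$ with the following property. A hold with these matrices, started within $\rho$ of $\theta^\circ$ at a sufficiently late time, lasts forever with probability at least $1/2$.*

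*Proof.* In a hold, $\bar H(\theta,z)=\big(F(\theta,K(\theta-z)),\,M(\theta-z)\big)$. This vanishes at $\xi^\circ=(\theta^\circ,\theta^\circ)$, and it is smooth nearby by Proposition 2(a). Let $J$ be the Jacobian of $g$ at $\theta^\circ$, and let $G=G(\theta^\circ)$. In the coordinates $e=\theta-z$ and $y=z-\theta^\circ$, the linearization is
$$\dot e=Jy+(J+GK-M)e,\qquad\dot y=Me.$$
Choose $M=-J^\top$ and $K=G^\dagger(M-J-I)$. The system becomes $\dot e=Jy-e$, $\dot y=-J^\top e$. Its eigenvalues solve $\lambda^2+\lambda+s^2=0$, where $s>0$ ranges over the singular values of $J$. They have negative real parts. This remains true for nearby rational $K$ and invertible rational $M$, which we now fix.

There is then a quadratic norm $|\cdot|$ in which $|x+\alpha_i\bar H(\xi^\circ+x)|\le(1-c\alpha_i)|x|$, for small $x$ and large $i$. Let $\mathcal K$ be a Euclidean ball of sufficiently small radius $\rho_0$ about $\xi^\circ$, and suppose that $D_t^*\le\rho_0$. Before the exit from $\mathcal K$, the vectors $x_i=\xi_i-\xi^\circ-D_{t,i}$ satisfy $|x_{i+1}|\le(1-c\alpha_i)|x_i|+C\alpha_iD_t^*$. So, for some $C_1\ge1$ and up to and including the exit,
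$$\|\xi_{t'}-\xi^\circ\|\le C_1\big(e^{-c(\tau_{t'}-\tau_t)}\|\xi_t-\xi^\circ\|+D_t^*\big). \tag{5}$$

Choose $\rho$ with $10C_1^2\rho<\min(1,\rho_0)$. As $t_0\to\infty$, the durations $\tau_{t_{j+1}}-\tau_{t_j}$ tend to infinity uniformly in $j$, and $\sum_j4^j\sigma_{t_j}^2\to0$. For late $t_0$, we therefore have $C_1e^{-c(\tau_{t_{j+1}}-\tau_{t_j})}\le1/4$ for all $j$. By Lemma 1 and a union bound, with probability at least $1/2$ we also have $D_{t_j}^*\le\rho2^{-j}$ at every checkpoint before the exit.

On this event, induction using (5) gives
$$\|\xi_{t_j}-\xi^\circ\|\le4C_1\rho2^{-j},\qquad\|\xi_t-\xi^\circ\|\le5C_1^2\rho2^{-j}\quad(t_j\le t\le t_{j+1}).$$
The iterates never leave $\mathcal K$, and the test never ends the round. ∎

**Completing the proof.** Settling lasts for duration $1+\|\theta\|$, and $x^2e^{-cx}$ is bounded for $x\ge0$. By Lemma 2 and Markov's inequality, there is a deterministic closed ball $B_0$ in which every sufficiently late settling stage ends with conditional probability at least $1/2$.

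For $x\in B_0$, take the closure of the set reachable from $x$ by the mean flows of finitely many moves. It is closed and invariant, so by Proposition 3 it contains a fixed point $\theta^\circ$. Let $\rho$ be the radius that Lemma 3 gives for $\theta^\circ$. By continuity, some finite sequence of rational moves carries a whole neighborhood of $x$ to within $\rho/2$ of $\theta^\circ$. Finitely many such neighborhoods cover $B_0$.

Wherever settling ends in $B_0$, the algorithm thus draws a suitable sequence of moves, followed by the matching $(K,M)$, with probability bounded below. By tracking, a late search of this kind ends within $\rho$ of $\theta^\circ$ with probability at least $1/2$. Lemma 3 then applies.

It follows that there is $p>0$ such that every round starting after some deterministic time lasts forever with conditional probability at least $p$. Every round takes at least one step, so almost surely there is a last round. Its settling and search stages are finite, and so its hold lasts forever.

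In any endless hold, the test forces $(\theta_t,z_t)$ to be a Cauchy sequence. Its limit is almost surely a zero of $\bar H$. Since $M$ is invertible, $z_\infty=\theta_\infty$. Hence $g(\theta_\infty)=F(\theta_\infty,0)=0$. The tilt $K(\theta_t-z_t)$ tends to zero, so the behavior converges to $\kappa_{\theta_\infty}$. ∎

### A.5 Proof of Corollary 1

This is the argument of Tsitsiklis and Van Roy (1997). Let $\Pi$ be the projection onto the span of the features in $L^2(d_\mu)$. Let $\mathcal T^\mu$ be the Bellman operator of $\mu$, which is a $\gamma$-contraction in that norm. The equation $g(\theta_\infty)=0$ says that $Q=\Pi(\mathcal T^\mu Q+\gamma P\Gamma)$, where
$$0\le\Gamma(s)=\max_aQ(s,a)-\sum_a\mu(a|s)Q(s,a)\le2\epsilon\|Q\|_\infty+\log|\mathcal A|/\beta.$$
Therefore $\|Q-Q^\mu\|_{d_\mu}\le\|\Pi Q^\mu-Q^\mu\|_{d_\mu}+\gamma\|Q-Q^\mu\|_{d_\mu}+\gamma\|\Gamma\|_\infty$. Rearranging gives the claim. ∎

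### A.6 Proof of Theorem 2

**Construction.** Let $\eta>0$ be a small absolute constant, and let $e_1,\dots,e_4$ be the standard basis. Write
$$\theta=(y_1,y_2,\eta^{3/2}v,x),\qquad\chi=y_2+v,\qquad\ell=2e_1-e_2,\qquad k=e_2+\eta^{-3/2}e_3,$$
so that $k^\top\theta=\chi$. We identify $\ell$ with $(2,-1)$ in the plane of $y=(y_1,y_2)$. The initial weights are $\theta_0=e_2$.

The MDP repeats a *lap* made of three parts, and it starts at the beginning of a lap. The actions are $0$ and $1$. They have identical features and effects except at two decision states. Each part begins and ends at a state with feature zero. Rewards are zero unless stated otherwise.

For each part, we compute the sum of the updates with frozen weights, unit step size and, provisionally, $\gamma=1$. A *ramp* from $p$ to $p'$ is a chain of states whose features are equally spaced from $p$ to $p'$. As its mesh tends to zero, its transitions contribute $\frac12(p+p')(p'-p)^\top\theta$.

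1. **Rotation.** Take the ramps $0\to2e_2\to e_1\to0$. In the limit they contribute $y^\perp=(-y_2,y_1)$ to $y$.

2. **Rectifier.** Visit a state with feature $\eta^{-1/2}e_3$, then a decision state where action $a'$ has feature $a'\eta e_1$, then a state with feature zero. This contributes $\eta^{-1}(y_1^+-v)$ to $v$ and $-a'\eta^2y_1$ to $y_1$.

3. **Pump and recorder.** For a small $\varsigma>0$, let $p=\eta\ell/\varsigma$. Ramp from $0$ to $p$. Then visit a decision state where action $a$ has feature $p+a\varsigma k$ and leads to branch $a$. The two branches have equal length. Each ramps from $p$ to $0$, visits a state with feature $e_4$ and reward $a$, and rejoins the lap at a state with feature zero.

   The two ramps cancel in the limit. The transitions into and out of the decision state contribute
$$p(\varsigma\chi)^+-a(p+\varsigma k)\varsigma\chi=\eta\ell(\chi^+-a\chi)-a\varsigma^2\chi k.$$
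   The state with feature $e_4$ contributes $a-x$ to $x$.

Given $\eta$, choose $\varsigma$ small, then the mesh fine, and then $\gamma<1$ close to one. The term in $\varsigma^2$ and all errors in the formulas above are then at most an arbitrarily small multiple of $\|y\|+|v|$. The updates of $(y,v)$ involve neither $x$ nor the rewards. The MDP is communicating, $\Phi$ has rank four, and $|\mathcal S|\ge8$.

**(a)** Fix any sequence of actions. Interpolate linearly between the weights at the starts of laps, giving each lap a length of time equal to its first step size. Let $a(\tau)$ be the pump action in the lap containing time $\tau$.

For large $t_*$, the relative variations of the step size and of $(y,v)$ within a lap are uniformly small. Almost everywhere, the interpolated path therefore satisfies
$$\begin{aligned}\dot y&=y^\perp+\eta\ell\,(\chi^+-a(\tau)\chi)+O(\eta^2)(\|y\|+|v|),\\ \dot v&=\eta^{-1}(y_1^+-v)+O(1)(\|y\|+|v|).\end{aligned} \tag{6}$$
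The implied constants here and below are absolute. In addition, $\dot x=a(\tau)-x+o(1)$ as $\tau\to\infty$.

Let $q=|v-y_1^+|/\|y\|$, which is initially zero. While $q\le1$, (6) gives
$$\Big|\frac d{d\tau}\log\|y\|\Big|=O(\eta),\qquad\dot q\le-q/\eta+C_0 \tag{7}$$
for an absolute constant $C_0$. Take $2C_0\eta<1$. Then $y$ never vanishes, and $q\le2C_0\eta$ at all times.

Write $y=\|y\|(\cos\vartheta,\sin\vartheta)$, and put
$$\bar\chi(\vartheta)=\sin\vartheta+(\cos\vartheta)^+,\qquad\bar\ell(\vartheta)=2\cos\vartheta-\sin\vartheta.$$
Then $\chi=\|y\|(\bar\chi+O(\eta))$, and (6) gives
$$\dot\vartheta=1+O(\eta),\qquad\frac d{d\tau}\log\|y\|=\eta\,\bar\ell\,(\bar\chi^+-a\bar\chi)+O(\eta^2).$$

Two integrals determine the growth. First, $\int_0^{2\pi}\bar\ell\bar\chi=-\pi+\pi=0$. Second, $\bar\chi$ is negative exactly on $(\pi,7\pi/4)$, and
$$\int_\pi^{3\pi/2}\bar\ell\bar\chi=1-\frac\pi4,\qquad\int_{3\pi/2}^{7\pi/4}\bar\ell\bar\chi=\frac\pi8-1.$$
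Hence $\int_0^{2\pi}\bar\ell\bar\chi^+=\pi/8$. For every constant $\bar a$, it follows that
$$\log\frac{\|y(\tau+2\pi)\|}{\|y(\tau)\|}=\eta\Big(\frac\pi8-\int_0^{2\pi}\big(a(\tau+s)-\bar a\big)(\bar\ell\bar\chi)(\vartheta(\tau)+s)\,ds\Big)+O(\eta^2). \tag{8}$$
We fix $\eta$ small enough that the last term is at most $\eta\pi/32$ in absolute value, and that $\|y\|$ changes by less than a factor of two over any interval of length $2\pi$.

Suppose that $x$ converges, and let $\bar a$ be its limit. Integrating the equation for $x$ gives $\sup_{s\le2\pi}\big|\int_\tau^{\tau+s}(a-\bar a)\big|\to0$. Since $\bar\ell\bar\chi$ is Lipschitz, integration by parts shows that the integral in (8) tends to zero. Eventually $\log\|y\|$ grows by at least $\eta\pi/16$ per period, so $\|y\|\to\infty$. Thus $x$ and $y$ cannot both converge.

**(b)** After time is rescaled by the number of steps in a lap, the flow of $g$ also satisfies (6). Now $a(\tau)$ is the probability that $\kappa_\theta$ gives to pump action $1$, and $|a(\tau)-\frac12|\le\beta\varsigma|\chi|$. Consider the compact set
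$$X=\{\theta:\ |v-y_1^+|\le2C_0\eta\|y\|,\ \ \|y\|\ge\rho,\ \ \|\theta\|\le\rho'\},$$
with $\rho$ small and $\rho'$ large, so that $\theta_0\in X$. The flow over one period maps $X$ into its interior, because each defining inequality becomes strict.

- The first becomes strict by (7).
- For the second, if initially $\|y\|\le2\rho$, then (8) with $\bar a=1/2$ shows that $\|y\|$ grows, provided that $\rho$ is small. If initially $\|y\|>2\rho$, it loses less than a factor of two.
- The third becomes strict by Proposition 1(b).

Moreover, $g$ has no zero in $X$, since $\dot\vartheta\ne0$ there. By compactness and continuous dependence, both properties persist on an open neighborhood of $(\Phi,r)$.

Fix a problem in this neighborhood. Apply Lemma 1 to a compact neighborhood of all one-period trajectories from $X$. For large $t_*$, the quantity $D_0^*$ is as small as we wish with probability at least $1/2$. The noise accumulated over any period is at most $2D_0^*$. On this event, Grönwall's inequality and induction show that the iterates stay in the compact neighborhood and return to $X$ after every period. Any limit would lie in $X$ and be a zero of $g$, which is impossible. ∎
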